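# Efficiency Bounds for Average Regression Functionals with Proportionally Many Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact local minimax variance of an average regression functional, such as an average treatment effect, when the number $k$ of basis functions may be proportional to the sample size $n$. The regression lies in the series space, the population Gram matrix is well conditioned, and the error variance has a known bound. Linear combinations of the basis functions, and of their images under the functional, have bounded moments of every order. The covariate distribution is otherwise arbitrary. Suppose its density is known up to a factor $1\pm n^{-a}$ and the coefficients up to distance $n^{-c}$, where $a,c\in(0,1/2)$ and $(1/2-c)/a$ is not an integer. The minimax variance is then given by step $\lfloor(1/2-c)/a\rfloor$ of an explicit matrix recursion. Step zero is the classical efficiency bound. When the sample Gram matrix is well conditioned and the variance of Qiu's (2020) balancing plug-in estimator converges, the bounds increase to that variance. His estimator is then exactly minimax among all estimators over density neighborhoods that shrink more slowly than every power of $n$. For a missing data mean under overlap, with at least as many basis functions as expected respondents, no estimator is uniformly $\sqrt n$ consistent over such neighborhoods.

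## 1 Introduction

An estimator of an average regression functional is usually judged against the semiparametric efficiency bound. Once $k$ is proportional to $n$, standard estimators no longer attain this bound. Qiu (2020) studies a balancing plug-in (BP) estimator in this regime. It minimizes a bound on the mean square remainder within a class of weighting estimators, and a doubly robust (DR) correction does not reduce the order of its remainder when $k/n<1$. This leaves open whether its larger variance belongs to the estimator or to the problem.

Two extreme cases give opposite answers. With unrestricted coefficients and normal errors, least squares is minimax given the covariates. With a known covariate distribution and coefficients in a shrinking ball, a DR estimator attains the classical bound, whatever the limit of $k/n$. An efficiency theory for this regime must therefore say what approximate knowledge of the covariate distribution is worth.

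This paper provides such a theory for correctly specified series models that satisfy a moment condition. Let $\varepsilon_n$ be the relative uncertainty about the covariate density, and $b_n$ the Euclidean uncertainty about the coefficients. We define population quantities $\Omega_0\le\Omega_1\le\cdots$. Theorem 4.1 shows that the minimax mean square error is $(\Omega_J+o(1))/n$ when both radii vanish, $\varepsilon_n$ and $b_n\varepsilon_n^J$ are polynomially larger than $n^{-1/2}$, and $b_n\varepsilon_n^{J+1}=o(n^{-1/2})$. For $J=0$ the last condition is the familiar product rate condition. When that condition fails, the $\sqrt n$ rate survives, but the variance rises in steps.

Letting $J$ grow answers the opening question. Under eigenvalue and convergence conditions like Qiu's, the variance of the BP estimator is the efficiency bound when $\varepsilon_n=n^{-o(1)}$ (Theorem 4.2). In the missing data model with overlap, the bounds diverge when $k$ reaches the expected number of respondents (Theorem 5.1).

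The main difficulty is the lower bound. The least favorable direction for the coefficients depends on the realized covariates, whereas a parameter must be fixed before the sample is drawn. We let a hidden vector perturb both the coefficients and the covariate density. Under a suitable conjugate prior its posterior is exactly Gaussian for every design. Its posterior mean can approximate any polynomial of degree $J$ in weighted sample Gram matrices, at the cost of a factor close to $\varepsilon_n^J$.

Several papers analyze particular estimators in the proportional regime, including Cattaneo et al. (2018), Yadlowsky (2022), Celentano and Wainwright (2023), Chen et al. (2024) and Jiang et al. (2025). Donoho (1994) and Armstrong and Kolesár (2021) give optimality results for fixed designs. Brown (1990) shows that conditioning on a random design can be inefficient. Lower bounds on rates under an unknown covariance appear in Verzelen and Gassiat (2018) and Kong and Valiant (2018). The closest such result is Lu (2026), who finds the minimax rate for a fixed linear functional when $k/n>1$. That result gives a rate, which our Theorem 5.1 does not. Our bounds instead give exact constants, and they hold locally around every design that meets our moment conditions.

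Three ideas are borrowed. Our estimators are reweighted versions of the higher order U-statistics of Robins et al. (2008) and Liu et al. (2017). Dependence between the priors on the design and on the regression goes back to Robins and Ritov (1997). Our recursion iterates a fixed point equation of the kind used for sample covariance matrices (Silverstein and Bai, 1995). Escanciano and Terschuur (2026) study the cost of second order orthogonality in a different framework.

Section 2 describes the model. Section 3 defines the bounds and the estimators. Sections 4 and 5 state the results, and the appendices contain the proofs.

## 2 Framework

### 2.1 Set-up

We follow Newey and Robins (2018) and Qiu (2020). The pairs $(Y_i,X_i)$, $i=1,\dots,n$, are iid and satisfy
$$Y_i=p(X_i)'\beta+e_i,\qquad \mathbb E[e_i|X_i]=0,\qquad \mathbb E[e_i^2|X_i]\le1. \tag{2.1}$$
Here $p(x)\in\mathbb R^k$ is a vector of basis functions, and all objects may depend on $n$. For a known linear map $\gamma\mapsto m(x,\gamma)$, let $m(x):=(m(x,p_1),\dots,m(x,p_k))'$. The target is
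$$\theta:=\mathbb E[m(X,p'\beta)]=\mathbb E[m(X)]'\beta .$$
A variance bound $\sigma^2(x)$ that is known, bounded and bounded away from zero reduces to (2.1): divide $Y$ and $p$ by $\sigma(X)$, and keep the vector $m$.

Fix a covariate distribution $\mathbb P_0$, with expectation $\mathbb E_0$, and a vector $\beta_0$. For $\varepsilon_n,b_n\in(0,1]$, let $\mathcal N_n$ contain all distributions that satisfy (2.1) and
$$\left|\frac{d\mathbb P_X}{d\mathbb P_0}-1\right|\le\varepsilon_n,\qquad \|\beta-\beta_0\|\le b_n .$$
Estimators may use $(\mathbb P_0,\beta_0)$. Our lower bounds therefore also hold when the center is unknown, and in every larger model.

Write $\mathbb E_n$ for the sample average, and set
$$G:=\mathbb E_0[pp'],\quad \mu:=\mathbb E_0[m],\quad \sigma_m^2:=\mathrm{Var}_0(m'\beta_0),\quad \hat G:=\mathbb E_n[pp'],\quad \hat P:=\mathbb E_n[m].$$

**Assumption D.** *Let $z:=(1,p',m')'$. Uniformly in $n$:*

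1. *$k\lesssim n$ and $\|\beta_0\|\lesssim1$.*
2. *The eigenvalues of $G$ are bounded away from zero.*
3. *For each $q<\infty$, $\sup_{\|v\|=1}\mathbb E_0|v'z|^q\le C_q$.*

D(3) covers all uniformly sub-Gaussian or sub-exponential vectors $z$. It requires no independence between coordinates and no rotational symmetry. It excludes localized bases, such as splines in a fixed dimension.

### 2.2 A running example

**Example 2.1. Missing data and average treatment effect.** Let $X=(T,W)$, where $T\in\{0,1\}$ indicates that an outcome $Y^*$ is observed, and let $Y=TY^*$. Suppose $Y^*$ is missing at random and $\mathbb E[Y^*|W]=\bar p(W)'\beta$. Then $\theta=\mathbb E[Y^*]$ corresponds to
$$p=T\bar p(W),\qquad m=\bar p(W).$$
The neighborhood $\mathcal N_n$ allows relative changes of order $\varepsilon_n$ in the propensity score and in the density of $W$. The average treatment effect corresponds to $p=(T\bar p',(1-T)\bar p')'$ and $m=(\bar p',-\bar p')'$.

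## 3 Methodology

### 3.1 A sequence of efficiency bounds

Starting from $A_{-1}:=0$, define for $l\ge0$
$$\omega_l(x):=\frac1{1+p(x)'A_{l-1}p(x)/n},\qquad A_l:=\big(\mathbb E_0[\omega_l\,pp']\big)^{-1}. \tag{3.1}$$
The efficiency bound of order $J\ge0$ is $\Omega_J:=\sigma_m^2+V_J$, where
$$V_J:=\min_{\alpha:\ \mathbb E_0[\alpha p]=\mu}\Big\{\underbrace{\mathbb E_0[\alpha^2]}_{\text{variance of weights}}+\underbrace{\tfrac1n\mathbb E_0\big[(m-\alpha p)'A_{J-1}(m-\alpha p)\big]}_{\text{cost of imbalance}}\Big\}. \tag{3.2}$$
In particular, $V_0=\mu'G^{-1}\mu$ is the squared norm of the projection of the Riesz representer onto the series space. So $\Omega_0$ is the classical bound.

To interpret (3.2), consider a weight $\alpha$ that balances the basis functions in the population. It leaves the sample imbalance $\mathbb E_n[m-\alpha p]$. The resulting error is another linear functional of $\beta$. The second term of (3.2) is the cost of estimating that functional at order $J-1$.

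**Example 2.1 (continued).** Let $\bar p$ consist of a constant and $k-1$ independent random signs. Let $T$ be independent of $W$ with mean $\pi\in(0,1)$, and put $\kappa=k/n$. Then $A_l=a_lI$, where $a_l=(1+\kappa a_{l-1})/\pi$. By Jensen's inequality the minimizer in (3.2) is $T/\pi$, so
$$V_J=\frac1\pi+\frac{1-\pi}{\pi}\sum_{j=1}^J\Big(\frac\kappa\pi\Big)^j .$$
This increases to $(1-\kappa)/(\pi-\kappa)$ if $\kappa<\pi$, and diverges otherwise. For $\pi=1/2$ and $\kappa=1/4$, the values are $2,\ 2.5,\ 2.75,\dots$, with limit $3$.

### 3.2 Implementation

Fix $J$ and let $\alpha_J$ solve (3.2). Its closed form is in Lemma A.1. Put
$$\rho:=m-\alpha_Jp,\qquad B_l:=I-\omega_l\,pp'A_l .$$
Both have mean zero under $\mathbb P_0$. For $-1\le l\le J-1$, let $r_l$ be the U-statistic of order $j=J-l$ that averages
$$\varphi_l(X_{i_1},\dots,X_{i_j}):=B_{l+1}(X_{i_1})\cdots B_{J-1}(X_{i_{j-1}})\,\rho(X_{i_j})$$
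over ordered tuples of distinct indices. Let $r_l^{(-i)}$ be the same statistic computed without observation $i$. Define
$$w_i:=\alpha_J(X_i)+\sum_{l=0}^{J-1}\omega_l(X_i)\,p(X_i)'A_l\,r_l^{(-i)},\qquad 
\hat\theta_J:=\hat P'\beta_0+\mathbb E_n[w\,(Y-p'\beta_0)]. \tag{3.3}$$
For $J=0$ this is a DR estimator whose nuisance functions are evaluated at the center.

We have $\hat P-\mathbb E_n[\alpha_Jp]=r_{J-1}$, and the term with index $l$ in $w_i$ contributes $r_l-r_{l-1}$ to $\mathbb E_n[wp]$. The remaining imbalance is therefore exactly
$$\hat P-\mathbb E_n[wp]=r_{-1}. \tag{3.4}$$

## 4 Asymptotic properties

### 4.1 General characterization

Let $Z$ be standard normal. A *loss* is a bounded, even, Lipschitz function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Infima below are over all estimators.

**Theorem 4.1.** *Suppose Assumption D holds, and fix an integer $J\ge0$.*

*(i) If $\varepsilon_n\to0$, $b_n\to0$ and $b_n\varepsilon_n^{J+1}=o(n^{-1/2})$, then*
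$$\sup_{\mathcal N_n}\,n\,\mathbb E(\hat\theta_J-\theta)^2\le\Omega_J+o(1).$$

*(ii) If $\min\{\varepsilon_n,\,b_n\varepsilon_n^J\}\ge n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$, then for every loss*
$$\inf_{\hat\theta}\sup_{\mathcal N_n}\mathbb E\,\ell\big(\sqrt n(\hat\theta-\theta)\big)\ge\mathbb E\,\ell\big(\Omega_J^{1/2}Z\big)-o(1).$$

*(iii) If the conditions of both (i) and (ii) hold, then*
$$\inf_{\hat\theta}\sup_{\mathcal N_n}\,n\,\mathbb E(\hat\theta-\theta)^2=\Omega_J+o(1).$$

For $\varepsilon_n=n^{-a}$ and $b_n=n^{-c}$ with $a,c\in(0,1/2)$, part (iii) applies with $J=\lfloor(1/2-c)/a\rfloor$, provided that the ratio is not an integer. We do not determine the exact risk at integer values. The theorem allows $k>n$. Its lower bound uses only standard normal errors.

### 4.2 Scope for improvement over the BP estimator

When $\hat G$ is invertible, Qiu's estimator with penalty $\lambda_1\ge0$ is
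$$\tilde\theta_{BP}=\hat P'(\hat G+\lambda_1I)^{-1}\mathbb E_n[pY].$$
Unlike $\hat\theta_J$, it does not use the center of the neighborhood.

**Assumption M.**

1. *There is a fixed compact interval in $(0,\infty)$ that contains all eigenvalues of $\hat G$ with probability tending to one, uniformly over $\mathcal N_n$.*
2. *Under $\mathbb P_0$, $\hat P'\hat G^{-1}\hat P$ converges in probability to a constant $\mathcal V$. Also $\sigma_m^2+\mathcal V\to\Omega$.*

M(1) is a two-sided, uniform version of Qiu's Assumption M(2). The constant $\Omega$ is the variance in his display (4.2) for errors of unit variance.

**Theorem 4.2.** *Suppose Assumptions D and M hold. Let $\varepsilon_n\to0$ with $\varepsilon_n=n^{-o(1)}$, and let $b_n\to0$ with $b_n\ge n^{-1/2+\eta}$ for some $\eta>0$. Then:*

*(i) $\lim_{J\to\infty}\limsup_{n}|V_J-\mathcal V|=0$.*

*(ii) Every sequence of estimators satisfies*
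$$\lim_{L\to\infty}\liminf_n\sup_{\mathcal N_n}\mathbb E\min\{n(\hat\theta-\theta)^2,L\}\ge\Omega .$$

*(iii) If $\lambda_1=o(n^{-1/2})$, then for every $L$*
$$\limsup_n\sup_{\mathcal N_n}\mathbb E\min\{n(\tilde\theta_{BP}-\theta)^2,L\}\le\Omega .$$

The BP estimator is thus locally asymptotically minimax, with the exact constant. Cross fitting, shrinkage and higher order corrections cannot lower this risk. That remains true if they are given consistent approximations to both the coefficients and the covariate density, with accuracies $b_n$ and $\varepsilon_n$.

### 4.3 Attainability of the classical bound

**Corollary 4.1.** *In Example 2.1, suppose Assumption D holds and $\mathbb P_0(T=0|W)\ge c_0>0$. Let $\varepsilon_n,b_n\to0$. If $b_n\varepsilon_n=o(n^{-1/2})$, then $n$ times the minimax mean square error is at most $\Omega_0+o(1)$. If $b_n\varepsilon_n\ge n^{-1/2+\eta}$ for some $\eta>0$, it is at least $\Omega_0+c_0k/n-o(1)$.*

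So when $k/n$ is bounded away from zero, the product rate condition is needed for classical efficiency, up to an arbitrarily small power of $n$. This holds even though the outcome model is correct.

## 5 When basis functions outnumber respondents

**Theorem 5.1.** *In Example 2.1, suppose Assumption D holds, $\mathbb P_0(T=0|W)\ge c_0>0$, and $\liminf_n k/(n\,\mathbb E_0T)\ge1$. Then $\lim_{J\to\infty}\liminf_nV_J=\infty$. Suppose in addition that $\varepsilon_n=n^{-o(1)}$ and $b_n\ge n^{-1/2+\eta}$ for some $\eta>0$. Then, for every $L$,*
$$\inf_{\hat\theta}\sup_{\mathcal N_n}\mathbb P\big(\sqrt n\,|\hat\theta-\theta|>L\big)\to1 .$$

Qiu's Section 5 recovers $\sqrt n$ inference for $k\ge n$ under rate conditions on the nuisance estimators. Theorem 5.1 shows that a Euclidean bound on the coefficients cannot replace such conditions. The failure occurs around every design covered by the theorem, including designs in which outcomes are missing completely at random.

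## A Preliminary results

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $(n)_j:=n(n-1)\cdots(n-j+1)$. Constants may depend on $J$, but never on $n$. A covariate distribution is *admissible* if its $\mathbb P_0$-density is within $\varepsilon_n$ of one. A vector or matrix is *bounded* if it is nonrandom with norm $O(1)$. A *multiplier* is a scalar function of $x$ whose $L^q(\mathbb P_0)$ norm is $O(1)$ for every $q<\infty$.

Let $v$ and $M$ be bounded. By D(1), D(3) and Minkowski's inequality, $v'z$, $\|z\|^2/n$ and $z'Mz/n$ are multipliers. Conditioning on $X_2$ gives
$$\|z(X_1)'Mz(X_2)\|_{L^q}\lesssim\sqrt n. \tag{A.1}$$
By Hölder's inequality, $\mathbb E[\chi zz']$ is bounded for every multiplier $\chi$. All these bounds hold uniformly over admissible distributions.

### A.2 The optimal weight

**Lemma A.1.** *Each $A_l$ is bounded, and $A_{l-1}\preceq A_l$. Problem (3.2) is solved by the multiplier*
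$$\alpha_J=\omega_J\,(p'\lambda+p'A_{J-1}m/n),\qquad \lambda:=A_J\big(\mu-\mathbb E_0[\omega_J\,p\,p'A_{J-1}m]/n\big).$$
*The vector $\lambda$ is bounded, $V_J=O(1)$, and*
$$\alpha_J=p'\lambda+p'A_{J-1}\rho/n. \tag{A.2}$$

*Proof.* If $A_{l-1}$ is bounded, then $1/\omega_l$ is a multiplier. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E_0[\omega_l(v'p)^2]\ge\frac{(v'Gv)^2}{\mathbb E_0[(v'p)^2/\omega_l]}\gtrsim1 .$$
Hence $A_l$ is bounded. The map $A_{l-1}\mapsto A_l$ preserves the semidefinite order and $A_{-1}\preceq A_0$, which gives monotonicity.

Substitution shows that $\alpha_J$ is feasible and satisfies (A.2). Expand the convex quadratic objective around $\alpha_J$. By (A.2), the cross term for a feasible $\alpha$ is $2\mathbb E_0[(\alpha-\alpha_J)p'\lambda]=0$, so $\alpha_J$ is optimal. The bounds follow from Section A.1. ∎

## B Basic lemmas

### B.1 Moments of matrix products

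A *word* of length $f$ is a scalar of the form
$$u'\,T_1(X_{i_1})M_1T_2(X_{i_2})\cdots M_{f-1}T_f(X_{i_f})\,v,\qquad T_s=\chi_szz',$$
with multipliers $\chi_s$ and bounded $u,v,M_s$. Indices may repeat. A *word statistic* is a sum of a fixed number of terms $n^{-f}\sum_{\mathbf i}c(\mathbf i)\,\mathrm{word}(\mathbf i)$, where $f$ is fixed and the $c(\mathbf i)$ are nonrandom and uniformly bounded.

Because $1$, $p$ and $m$ are subvectors of $z$, examples include $\|\hat P\|^2$, $\|r_l\|^2$ and $\mathbb E_n[w^2]$. A product of two words is a word, joined by a bounded matrix of rank at most one.

**Lemma B.1.** *Let $S$ be a word statistic. Uniformly over admissible distributions, and for each $q$,*
$$\mathbb E|S|^q\lesssim1,\qquad \mathrm{Var}(S)\lesssim n^{-1/2},\qquad |\mathbb ES-\mathbb E_0S|\lesssim\varepsilon_n .$$

*Proof.* We claim that a word of length $f$ with $d$ distinct indices has expectation $O(n^{f-d})$. Apply the following reductions for as long as possible.

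(a) If an index occurs once, integrate it out. Its factor becomes a bounded matrix, and both $f$ and $d$ fall by one.

(b) If two adjacent factors have the same index, merge them using $zz'Mzz'=n\,(z'Mz/n)\,zz'$. This extracts a factor $n$ and lowers $f$ by one.

If no factor remains, the claim follows. Otherwise the reduced word has length $f'$ and $d'\le f'/2$ distinct indices, and adjacent indices differ. By (A.1) and Hölder's inequality, its expectation is $O(n^{(f'-1)/2})=O(n^{f'-d'-1/2})$. This proves the claim, with a saving of $n^{-1/2}$ in this case.

There are $O(n^d)$ tuples with $d$ distinct indices, so $\mathbb ES=O(1)$. Even powers of $S$ are word statistics, which gives the first bound.

For the variance, only pairs of words that share an index contribute. Consider such a pair, with total length $f$ and $d$ distinct indices, and reduce its product. The joining matrix keeps rank at most one. The shared index remains on both sides of it until a merge takes place across it. If that happens, $z'Mz$ is itself a multiplier, which saves a factor $n$. If it never happens, the reduction ends with factors remaining, which saves $\sqrt n$. So the product has expectation $O(n^{f-d-1/2})$. The product of the two expectations is $O(n^{f-d-1})$. Summing gives the second bound.

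Finally, let $g$ be an admissible density. Over the distinct indices of a word, write
$$\prod_ig(X_i)-1=\sum_i(g(X_i)-1)\prod_{i'<i}g(X_{i'}).$$
Both $g$ and $(g-1)/\varepsilon_n$ are multipliers, so the claim gives the third bound. ∎

### B.2 The variance of the weights

In the rest of Appendix B the sample is drawn from $\mathbb P_0$. Each kernel $\varphi_l$ then has mean zero in each argument separately. Such a kernel is called degenerate.

**Lemma B.2.** $\mathbb E_0[w_1^2]=V_J+o(1)$.

*Proof.* The case $J=0$ is immediate. Let $0\le l\le J-1$, let $j=J-l+1$, and let $M$ be bounded. By degeneracy,
$$\mathbb E_0[r_{l-1}'Mr_{l-1}]=\frac1{(n)_j}\sum_{\varsigma}\mathbb E_0\big[\varphi_{l-1}(X_1,\dots,X_j)'M\varphi_{l-1}(X_{\varsigma(1)},\dots,X_{\varsigma(j)})\big],$$
where $\varsigma$ ranges over permutations of $\{1,\dots,j\}$.

Suppose $\varsigma(1)\ne1$, and expand each $B$ into its identity and rank one parts. If no identity is chosen, the term contains $2j-1$ bilinear forms, each between distinct observations. Otherwise it contains at most $2j-2$ bilinear forms, and only the middle one can pair an observation with itself. In both cases (A.1) gives $O(n^{j-1/2})$, which is negligible.

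If $\varsigma(1)=1$, integrate over $X_1$ using
$$\mathbb E_0[B_l'MB_l]=n\,A_l\,\mathbb E_0[\omega_l^2(p'Mp/n)\,pp']\,A_l+O(1),$$
where the remainder is bounded in spectral norm. Since $\mathbb E_0\|r_l\|^2\lesssim1$, we obtain
$$\mathbb E_0[r_{l-1}'Mr_{l-1}]=\mathbb E_0\big[r_l'A_l\,\mathbb E_0[\omega_l^2(p'Mp/n)\,pp']\,A_lr_l\big]+o(1). \tag{B.1}$$

Put $U_l:=\mathbb E_0[r_l'A_lr_l]$ and $v_l:=\mathbb E_0\big[r_l'A_l\,\mathbb E_0[\omega_l^2pp']\,A_lr_l\big]$. Take $M=A_{l-1}$ in (B.1). Since $\omega_l^2(1+p'A_{l-1}p/n)=\omega_l$, we get $U_{l-1}+v_l=U_l+o(1)$. As $U_{-1}=0$,
$$\sum_{l=0}^{J-1}v_l=U_{J-1}+o(1)=\mathbb E_0[\rho'A_{J-1}\rho]/n+o(1).$$
Given $X_1$, the terms of $w_1$ are degenerate U-statistics of different orders, so they are orthogonal. Dropping one observation multiplies the second moments of $r_l$ by $1+o(1)$. Hence $\mathbb E_0[w_1^2]=\mathbb E_0[\alpha_J^2]+\sum_lv_l+o(1)$. ∎

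### B.3 The least favorable direction

For a random vector $h\in\mathbb R^k$, put
$$F(h):=2\hat P'h-h'\hat Gh .$$

**Lemma B.3.** *Let $h$ be symmetric in the sample and a sum of functions of at most $J$ observations each, all with finite moments. Then $\mathbb E_0F(h)\le\mathbb E_0[w_1^2]$. Moreover, $h_J:=\lambda+\sum_{l=0}^{J-1}A_lr_l$ satisfies $\mathbb E_0F(h_J)=V_J+o(1)$.*

*Proof.* In this proof write $p_1=p(X_1)$. Since $r_{-1}$ is degenerate of order $J+1$, we have $\mathbb E_0[r_{-1}'h]=0$. By (3.4) and symmetry,
$$\mathbb E_0F(h)=\mathbb E_0[w_1^2]-\mathbb E_0(w_1-p_1'h)^2 .$$
By Lemma B.2, it remains to show that $p_1'h_J-w_1\to0$ in $L^2$. Split $p_1'A_lr_l$, where $r_l$ has order $j=J-l$, according to the position of the index $1$.

*Tuples without the index $1$* contribute $(1-j/n)\,p_1'A_lr_l^{(-1)}$.

*Tuples that begin with $1$* contribute, for $l<J-1$,
$$n^{-1}p_1'A_lB_{l+1}(X_1)r_{l+1}^{(-1)}=-(1-\omega_{l+1}(X_1))\,p_1'A_{l+1}r_{l+1}^{(-1)}+O_{L^2}(n^{-1}).$$
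For $l=J-1$ they contribute $p_1'A_{J-1}\rho(X_1)/n$. By (A.2), this equals $\alpha_J(X_1)-p_1'\lambda$.

*Tuples with $1$ in a given later position* contribute $n^{-1}$ times a U-statistic of order $j-1$ that is degenerate given $X_1$. Each term of its kernel has either $j$ bilinear forms between distinct observations, or at most $j-1$ bilinear forms of which at most one pairs $X_1$ with itself. So the kernel has $L^2$ norm $O(n^{j/2})$. The contribution is $O_{L^2}(n^{-1}n^{j/2}n^{-(j-1)/2})=O_{L^2}(n^{-1/2})$.

Add $p_1'\lambda$ and sum over $l$. Since $\omega_0=1$, the result is $w_1+o_{L^2}(1)$. ∎

A *Gram polynomial of degree at most $J$* is a sum of a fixed number of $k$-vectors
$$M_j\hat H_jM_{j-1}\cdots\hat H_1M_0v,\qquad \hat H_s:=\mathbb E_n[\chi_szz'],\quad 0\le j\le J, \tag{B.2}$$
with multipliers $\chi_s$ and bounded $v,M_s$.

We may append to each $X_i$ a *color*, which under $\mathbb P_0$ is independent and uniform on $\{1,\dots,K\}$. Assumption D and Lemma B.1 continue to hold on this enlarged space.

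**Lemma B.4.** *For each $\nu>0$ there are a fixed $K$ and a Gram polynomial $h$ of degree at most $J$ on the enlarged space such that $\mathbb E_0F(h)\ge V_J-\nu$ for all large $n$.*

*Proof.* Let $1_c$ be the indicator of color $c$, and put $\hat B_{l,c}:=I/K-\mathbb E_n[1_c\,\omega_lpp']A_l$. With $j=J-l$, define
$$r_l^K:=\sum_{c_1,\dots,c_j\ \mathrm{distinct}}\hat B_{l+1,c_1}\cdots\hat B_{J-1,c_{j-1}}\,\mathbb E_n[1_{c_j}\rho],\qquad h:=\lambda+\sum_{l=0}^{J-1}A_lr_l^K .$$
Then $h$ is a Gram polynomial of degree at most $J$.

For fixed $K$, replacing each $I/K$ by $\mathbb E_n[1_c]I$ changes $r_l^K$ by $O(n^{-1/2})$ in $L^2$, by Lemma B.1 and Hölder's inequality. The result is $n^{-j}$ times the sum of $\varphi_l$ over tuples with distinct colors.

The expected number of tuples with distinct indices and a repeated color is $O(n^j/K)$. Given the colors, $\varphi_l$ is degenerate, and $\mathbb E_0\|\varphi_l\|^2\lesssim n^j$ by (A.1). The normalized sum over these tuples therefore has second moment $O(1/K)$. Hence $\mathbb E_0\|h-h_J\|^2\le C/K+o(1)$.

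Now
$$F(h)-F(h_J)=(h-h_J)'\{2\hat P-\hat G(h+h_J)\}.$$
Given the colors, the squared norm of the vector in braces is a word statistic. Its coefficients are bounded uniformly in $K$, because each factor $I/K$ is summed over at most $K$ colors. So $\mathbb E_0|F(h)-F(h_J)|\le CK^{-1/2}+o(1)$, with $C$ free of $K$. Apply Lemma B.3 and take $K$ large. ∎

## C Technical results for Section 4

### C.1 Proof of Theorem 4.1(i)

Let $\delta:=\beta-\beta_0$. By (3.4),
$$\hat\theta_J-\theta=(\hat P'\beta-\theta)-\delta'r_{-1}+\mathbb E_n[we].$$
The first term has second moment $(\sigma_m^2+o(1))/n$. The last term is uncorrelated with every square integrable function of the covariates. Its second moment is at most $\mathbb E\,\mathbb E_n[w^2]/n$, which equals $(V_J+o(1))/n$ by Lemmas B.1 and B.2.

Under an admissible distribution, $\|\mathbb EB_l\|\lesssim\varepsilon_n$ and $\|\mathbb E\rho\|\lesssim\varepsilon_n$. Independence then gives $|\mathbb E\,\delta'r_{-1}|\lesssim b_n\varepsilon_n^{J+1}$.

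The conditional expectation of $\delta'\varphi_{-1}$ given $d\ge1$ of its arguments contains at most $d-1$ bilinear forms. Its $L^2$ norm is therefore $O(b_nn^{(d-1)/2})$. A fraction $O(n^{-d})$ of the pairs of tuples share $d$ indices, so $\mathrm{Var}(\delta'r_{-1})\lesssim b_n^2/n$. Thus $\delta'r_{-1}=o(n^{-1/2})$ in $L^2$, uniformly over $\mathcal N_n$. ∎

### C.2 Proof of Theorem 4.1(ii)

Divide $\varepsilon_n$ and $b_n$ by $\log n$ and halve $\eta$. We may then assume that both tend to zero. By passing to subsequences, we may also assume that $\sigma_m^2$ and $V_J$ converge.

Fix $\nu>0$ and take $h$ from Lemma B.4. We work on the enlarged space. Integrating out the colors preserves both admissibility and $\theta$, so a lower bound there is enough. Put
$$\tau:=\varepsilon_nn^{-\eta/(2J+2)},\qquad\text{so that}\qquad \sqrt n\,b_n\tau^J\to\infty .$$

**Step 1: write $h$ through a resolvent.** For one term (B.2), take a vector $a=(a_0,\dots,a_j)$ with blocks of the same dimension as $z$. Define a positive semidefinite matrix $\mathcal T(x)$ by
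$$a'\mathcal T(x)a=\sum_{s=1}^j|\chi_s(x)|\,\big\{z'a_s-\mathrm{sgn}(\chi_s(x))\,z'M_{s-1}a_{s-1}\big\}^2 .$$
The matrix $\hat{\mathcal T}:=\mathbb E_n[\mathcal T]$ is block tridiagonal, and its $(s,s-1)$ block is $-\hat H_sM_{s-1}$. Since it is positive semidefinite,
$$\Big\|(I+\tau\hat{\mathcal T})^{-1}-\sum_{i=0}^j(-\tau\hat{\mathcal T})^i\Big\|\le(\tau\|\hat{\mathcal T}\|)^{j+1}.$$
Let $\bar a=(v,0,\dots,0)$. The last block of $(I+\tau\hat{\mathcal T})^{-1}\bar a$ is then
$$\tau^j\hat H_jM_{j-1}\cdots\hat H_1M_0v+O\big((\tau\|\hat{\mathcal T}\|)^{j+1}\big).$$

Take the direct sum over the terms of $h$, and keep the notation $a,\bar a,\mathcal T$. Let $\mathsf La$ be the sum over terms of $\tau^{J-j}M_ja_j$. The matrix $\mathsf L$ is bounded, and
$$\tilde h:=\tau^{-J}\mathsf L(I+\tau\hat{\mathcal T})^{-1}\bar a\qquad\text{satisfies}\qquad\|\tilde h-h\|\lesssim\tau(1+\|\hat{\mathcal T}\|)^{J+1}.$$

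The diagonal entries of $\hat{\mathcal T}^q$ and $\hat G^q$ are word statistics, so both traces have expectation $O(n)$. Hence $\|\hat{\mathcal T}\|+\|\hat G\|=O_p(n^{1/q})$ for every $q$. Since $\tau$ is polynomially small, $F(\tilde h)=F(h)+o_p(1)$. Apply Lemma B.1 to the word statistic $F(h)$. Uniformly over admissible distributions,
$$\mathbb P\{F(\tilde h)\ge V_J-2\nu\}\to1. \tag{C.1}$$

**Step 2: a conjugate prior.** Let $\mathbf a=(a,a^*)$ consist of two such vectors, and let $\bar{\mathbf a}=(\bar a,0)$. Put
$$q_{\mathbf a}(x):=\frac\tau2\{a'\mathcal T(x)a+a^{*\prime}\mathcal T(x)a^*\},\qquad \mathcal Z(\mathbf a):=\mathbb E_0e^{-q_{\mathbf a}} .$$
Let $\mathbb Q$ be the joint distribution of $\mathbf a$ and $\mathscr X_n=(X_1,\dots,X_n)$ that is proportional to
$$e^{-n\|\mathbf a-\bar{\mathbf a}\|^2/2}\,d\mathbf a\ \prod_{i=1}^ne^{-q_{\mathbf a}(x_i)}\,\mathbb P_0(dx_i).$$
It has two exact properties.

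- Given $\mathbf a$, the $X_i$ are iid with density $g_{\mathbf a}=e^{-q_{\mathbf a}}/\mathcal Z(\mathbf a)$. Write $\mathbb E_{\mathbf a}$ for the corresponding expectation.
- Given $\mathscr X_n$, the vectors $a$ and $a^*$ are independent and Gaussian. Both have covariance $n^{-1}(I+\tau\hat{\mathcal T})^{-1}$. Their means are $(I+\tau\hat{\mathcal T})^{-1}\bar a$ and $0$.

The dimension of $\mathbf a$ is $O(n)$. By the second property, there is a constant $R$ with $\mathbb Q(\|\mathbf a\|\le R)\to1$.

On this ball, $q_{\mathbf a}/\tau$ and its derivatives in unit directions are multipliers, with uniform constants. Therefore $\mathcal Z=1-O(\tau)$ and
$$\nabla^2\log\mathcal Z\preceq\mathrm{Cov}_{\mathbf a}(\nabla q_{\mathbf a})\preceq C\tau^2I .$$
The marginal density of $\mathbf a$ is proportional to $e^{-n\|\mathbf a-\bar{\mathbf a}\|^2/2}\mathcal Z(\mathbf a)^n$. For large $n$, its negative logarithm has Hessian at least $(n/2)I$ on the ball.

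We use the inequality of Brascamp and Lieb (1976): for a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq cI$, every smooth $f$ satisfies $\mathrm{Var}(f)\le c^{-1}\mathbb E\|\nabla f\|^2$. For a multiplier $\chi$, we have $\|\nabla\mathbb E_{\mathbf a}\chi\|=\|\mathrm{Cov}_{\mathbf a}(\chi,\nabla q_{\mathbf a})\|\lesssim\tau$ on the ball. Hence there are nonrandom numbers $c_n(\chi)$ such that
$$\sqrt n\,\{\mathbb E_{\mathbf a}\chi-c_n(\chi)\}=o_{\mathbb Q}(1). \tag{C.2}$$

**Step 3: the coefficients.** Extend $\mathbb Q$ by independent variables $u,t\sim N(0,1/\nu)$ and independent standard normal errors $e_i$. Let $b'=b_n/(1+2R\|\mathsf L\|)$ and $s=u/(\sqrt n\,b'\tau^J)$. If $|s|\le1$, put
$$\beta:=\beta_0+b'\,\mathsf L\big(sa+\sqrt{1-s^2}\,a^*\big).$$
Otherwise put $\beta:=\beta_0+u\tilde h/\sqrt n+b'\mathsf La^*$. Set $Y_i=p(X_i)'\beta+e_i$. In both cases
$$\beta=\beta_0+u\tilde h/\sqrt n+\zeta, \tag{C.3}$$
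where, given $(\mathscr X_n,u,t)$, the vector $\zeta$ is centered Gaussian with covariance $b'^2n^{-1}\mathsf L(I+\tau\hat{\mathcal T})^{-1}\mathsf L'$. This covariance does not involve $(u,t)$. So $(u,t)$ is independent of $(\mathscr X_n,\zeta)$.

The event $\mathcal E:=\{\|\mathbf a\|\le R,\ |s|\le1,\ |t|\le\log n\}$ has probability tending to one. On $\mathcal E$, the vector $\beta$ depends only on $(\mathbf a,u)$, and $\|\beta-\beta_0\|\le b_n$.

**Step 4: distributions in $\mathcal N_n$.** Let $m_0:=m'\beta_0$, and let $\bar m$ be $m_0$ clipped to $[-\log n,\log n]$. On $\mathcal E$, define the densities
$$g^\circ\propto\exp\{-\min(q_{\mathbf a},\varepsilon_n/8)\},\qquad \tilde g:=g^\circ\,\big\{1+t(\bar m-\mathbb E_{g^\circ}\bar m)/\sqrt n\big\}.$$
Both are admissible for large $n$, because $\varepsilon_n\ge n^{-1/2+\eta}$. Thus $(\tilde g,\beta)$, with normal errors, belongs to $\mathcal N_n$. Let $\theta$ be its target.

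The ratio $\tau/\varepsilon_n$ is polynomially small. Markov's inequality with a high moment gives $\mathbb P_0(q_{\mathbf a}>\varepsilon_n/8)\lesssim n^{-3}$ on the ball. It follows that:

- $\prod_i(g^\circ/g_{\mathbf a})(X_i)=1+o_{\mathbb Q}(1)$;
- the two product distributions are $o(1)$ apart in total variation, so (C.1) holds under $\mathbb Q$;
- the means of a multiplier under $g^\circ$ and $g_{\mathbf a}$ differ by $O(n^{-3/2})$.

Define
$$\Lambda:=1_{\mathcal E}\prod_i\frac{\tilde g(X_i)}{g_{\mathbf a}(X_i)},\qquad S:=\sqrt n\,\{\mathbb E_n\bar m-c_n(\bar m)\}.$$
By (C.2) and the central limit theorem given $\mathbf a$, the statistic $S$ is asymptotically $N(0,\sigma_m^2)$. It is independent of $t$. A Taylor expansion of the logarithm gives
$$\Lambda=\bar\Lambda+o_{\mathbb Q}(1),\qquad \bar\Lambda:=\exp(tS-t^2\sigma_m^2/2). \tag{C.4}$$

For the target, (C.2) gives $\sqrt n\,\{\mathbb E_{\tilde g}m_0-c_n(m_0)\}=t\sigma_m^2+o_{\mathbb Q}(1)$. Given $(\mathbf a,u,t)\in\mathcal E$, the vector $\beta-\beta_0$ is fixed and has norm at most $b_n\to0$. Chebyshev's inequality then gives $\sqrt n(\hat P-\mathbb E_{\tilde g}m)'(\beta-\beta_0)=o_{\mathbb Q}(1)$. By (C.3), $\sqrt n\,\theta=\Theta+o_{\mathbb Q}(1)$, where
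$$\Theta:=\sqrt n\,\{c_n(m_0)+\hat P'\zeta\}+t\sigma_m^2+u\,\hat P'\tilde h. \tag{C.5}$$

**Step 5: the Bayes risk.** The maximum risk of any estimator is at least $\mathbb E_{\mathbb Q}[\Lambda\,\ell(\sqrt n(\hat\theta-\theta))]$. Fix $R_1>0$. On $\{|S|\le R_1\}$ we have $\bar\Lambda\le e^{R_1|t|}$, which is integrable. By (C.4), (C.5) and dominated convergence, the maximum risk is at least
$$\mathbb E_{\mathbb Q}\big[\bar\Lambda\,1\{|S|\le R_1\}\,\ell(\sqrt n\hat\theta-\Theta)\big]-o(1),$$
uniformly over estimators.

Under the finite measure $\bar\Lambda1\{|S|\le R_1\}\,d\mathbb Q$, condition on $(\mathscr X_n,\zeta,Y_1,\dots,Y_n)$. By (C.3),
$$Y_i-p(X_i)'(\beta_0+\zeta)=u\,p(X_i)'\tilde h/\sqrt n+e_i .$$
So $t$ and $u$ are conditionally independent and Gaussian, with precisions $\sigma_m^2+\nu$ and $\tilde h'\hat G\tilde h+\nu$. Hence $\Theta$ is conditionally Gaussian, with variance
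$$\frac{\sigma_m^4}{\sigma_m^2+\nu}+\frac{(\hat P'\tilde h)^2}{\tilde h'\hat G\tilde h+\nu}\ \ge\ \sigma_m^2+F(\tilde h)-2\nu .$$
Here we used $x^2/y\ge2x-y$ twice.

The expected loss of a Gaussian variable is smallest when it is centered (Anderson, 1955). Together with (C.1), this bounds the maximum risk from below by
$$\mathbb E_{\mathbb Q}\big[\bar\Lambda1\{|S|\le R_1\}\big]\cdot\mathbb E\,\ell\big((\Omega_J-4\nu)_+^{1/2}Z\big)-o(1).$$
The first factor equals $\Pr(|t\sigma_m^2+\sigma_mZ|\le R_1)+o(1)$, with $Z$ independent of $t$. Let $R_1\to\infty$ and then $\nu\to0$. ∎

Part (iii) follows from (i) and (ii) by taking $\ell(x)=\min\{x^2,L\}$ and letting $L\to\infty$, since $\Omega_J=O(1)$.

### C.3 Proof of Theorem 4.2

Fix $\nu>0$. Choose a polynomial $q$ with $|q(x)-1/x|\le\nu$ on the interval in M(1), and let $h=q(\hat G)\hat P$. By Lemma B.1, $\|\hat P\|$ is at most a constant with probability tending to one. So, with probability tending to one uniformly over $\mathcal N_n$,
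$$0\le\hat P'\hat G^{-1}\hat P-F(h)=(h-\hat G^{-1}\hat P)'\hat G(h-\hat G^{-1}\hat P)\le C\nu^2 .$$
Lemma B.1 also gives $F(h)=\mathbb E_0F(h)+o_p(1)$, uniformly over $\mathcal N_n$. Applying both facts under $\mathbb P_0$ yields $|\mathbb E_0F(h)-\mathcal V|\le C\nu^2+o(1)$. As $\nu$ is arbitrary,
$$\hat P'\hat G^{-1}\hat P\xrightarrow{p}\mathcal V\quad\text{uniformly over }\mathcal N_n. \tag{C.6}$$

(i) For $J>\deg q$, Lemmas B.2 and B.3 give $\liminf_nV_J\ge\mathcal V-C\nu^2$. Conversely, Lemmas B.1 and B.3 give, under $\mathbb P_0$,
$$V_J=F(h_J)+o_p(1)\le\hat P'\hat G^{-1}\hat P+o_p(1).$$
So $\limsup_nV_J\le\mathcal V$.

(ii) The condition of Theorem 4.1(ii) holds for every fixed $J$. Apply that result with $\ell(x)=\min\{x^2,L\}$, and let $J\to\infty$ and then $L\to\infty$.

(iii) When $\hat G$ is invertible,
$$\tilde\theta_{BP}-\theta=(\hat P'\beta-\theta)-\lambda_1\hat P'(\hat G+\lambda_1I)^{-1}\beta+\hat P'(\hat G+\lambda_1I)^{-1}\mathbb E_n[pe].$$
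The first term has second moment $(\sigma_m^2+o(1))/n$. The second is a function of the covariates and is $o_p(n^{-1/2})$. Given the covariates, the third has mean zero and variance at most $\hat P'\hat G^{-1}\hat P/n$.

By (C.6), there is a covariate event of probability tending to one on which the second term is $o(n^{-1/2})$ and this variance is at most $(\mathcal V+o(1))/n$. The event contributes at most $\Omega+o(1)$ to the risk. Its complement contributes at most $L\cdot o(1)$. ∎

### C.4 Proof of Corollary 4.1

Put $t_l:=\mathbb E_0[p'A_lp]/n$, so that $t_0=k/n$. Every feasible $\alpha$ in (3.2) has $\mathbb E_0\alpha^2\ge V_0$. Also $m-\alpha p=\bar p$ when $T=0$. For $J\ge1$, it follows that
$$V_J\ge V_0+\mathbb E_0[(1-T)\,\bar p'A_{J-1}\bar p]/n\ge V_0+c_0t_{J-1}. \tag{C.7}$$
Now apply Theorem 4.1(i) with $J=0$, and Theorem 4.1(ii) with $J=1$ and truncated square loss. ∎

## D Technical results for Section 5

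### Proof of Theorem 5.1

Let $\pi:=\mathbb E_0T$. By Assumption D and Cauchy–Schwarz, $\pi$ is bounded away from zero. Hence $k\gtrsim n$.

For $l\ge1$, the variable $y:=p'A_{l-1}p/n$ has mean $t_{l-1}$ and vanishes when $T=0$. Jensen's inequality given $T=1$ yields
$$\frac1k\,\mathrm{tr}(A_{l-1}A_l^{-1})=\frac nk\,\mathbb E_0\Big[\frac y{1+y}\Big]\le\frac{n\pi}k\cdot\frac{t_{l-1}}{\pi+t_{l-1}} .$$

Fix $L$, and suppose that $t_{J-1}\le L$ along a subsequence. The $t_l$ increase with $l$. So for large $n$ in the subsequence and all $1\le l\le J-1$, the right side is at most $1-\nu$. Here $\nu>0$ depends on $L$ but not on $J$.

The inequality of arithmetic and geometric means gives $\det A_{l-1}\le(1-\nu)^k\det A_l$. The eigenvalues of $G=A_0^{-1}$ are bounded above and away from zero. Applying the same inequality again, we get
$$t_{J-1}\gtrsim\frac{\mathrm{tr}A_{J-1}}k\ge(\det A_{J-1})^{1/k}\gtrsim(1-\nu)^{-(J-1)},$$
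with constants free of $J$. For large $J$ this contradicts $t_{J-1}\le L$. By (C.7), $\liminf_nV_J\to\infty$ as $J\to\infty$.

For the second claim, apply Theorem 4.1(ii) with $\ell(x)=\min\{1,(|x|-L)_+\}$ and let $J\to\infty$. ∎
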